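# Sharp Worst-Case Rank Bounds for Overcomplete Tensor Decomposition via Convex Optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*—Li, Prater, Shen and Tang gave three deterministic assumptions under which tensor nuclear norm minimization recovers up to $n^{17/16}/\mathrm{polylog}(n)$ rank-one terms of an $n\times n\times n$ tensor. We raise this bound to $n\sqrt{k}/\mathrm{polylog}(n)$, where $k$ is the order up to which the factor matrices obey an upper restricted isometry bound. The original assumptions alone give the exponent $5/4$, and factors with $k=n/\mathrm{polylog}(n)$ give $3/2$. No randomness in the factors, weights or signs is needed. Counterexamples show that both exponents are optimal, as is the rate $n\sqrt k$, up to logarithms, for $k\ge n^{2/3}$. The guarantees follow from one dimension-free criterion whose leading constant is sharp.**

## I. Introduction

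Many estimation problems in signal processing and machine learning reduce to finding the rank-one terms of a tensor [1]. Unlike those of a matrix, these terms can be identifiable even when they are non-orthogonal and outnumber the dimension. We consider the model

$$T=\sum_{p=1}^r\lambda_p\,u_p\otimes v_p\otimes w_p,\qquad \lambda_p>0,\quad u_p,v_p,w_p\in\mathbb S^{n-1},\tag{1}$$

which is called overcomplete when $r>n$. Li, Prater, Shen and Tang [2], [3] proposed recovering (1) by a continuous version of $\ell_1$ minimization. Their main theorem guarantees success for $r\le n^{17/16}/\mathrm{polylog}(n)$ under deterministic assumptions on the factors. We ask how large a rank such assumptions can guarantee.

Tensor decomposition is NP-hard in general [4], and most guarantees far into the overcomplete regime concern random factors. Examples are the local convergence of alternating updates [5] and sum-of-squares algorithms [6], both up to rank $n^{3/2}/\mathrm{polylog}(n)$. Subexponential-time algorithms reach larger ranks [7]. For the convex program studied here, Tang and Shah [8] treated undercomplete symmetric tensors. Kivva and Potechin [9] proved exact recovery up to rank $n^{3/2}/\mathrm{polylog}(n)$ for independent uniform factors, and they obtained a polynomial-time algorithm. They also reported a gap in an early version of the proof in [3].

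Our theorem reaches the rank of [9] for every family of factors that satisfies a deterministic hypothesis. It concerns the convex program itself, and we make no claim about running time. We use the dual certificate proposed in [2], but none of the estimates in [3] or [9].

Section II describes the optimization and Section III states the results. Section IV proves the guarantees, Section V constructs the counterexamples, and Section VI concludes.

## II. Signal Model and Problem Setup

Let $\mathbb K=(\mathbb S^{n-1})^3$. For $(x,y,z)\in\mathbb K$ we call $x\otimes y\otimes z$ an *atom*. The program of [2] is

$$\underset{\mu}{\text{minimize}}\ \ \mu(\mathbb K)\quad\text{subject to}\quad T=\int_{\mathbb K}x\otimes y\otimes z\,d\mu,\tag{2}$$

over nonnegative Borel measures. Its value is the tensor nuclear norm $\|T\|_*$ [10]. We say that (2) *recovers* (1) if every optimal measure gives mass $\lambda_p$ to the set of triples representing $u_p\otimes v_p\otimes w_p$, for each $p$, and has no other mass.

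We identify a tensor $Q$ with the trilinear form $Q(x,y,z)=\langle Q,x\otimes y\otimes z\rangle$ and put $\|Q\|=\max_{\mathbb K}Q$. For vectors and matrices, $\|\cdot\|$ is the Euclidean and the spectral norm, respectively. A prime denotes transposition and $\odot$ the entrywise product.

The factor matrices are $U=[u_1\cdots u_r]$, $V$ and $W$. The matrix $V*W$ has columns $v_p\otimes w_p$. Set

$$M_1=(V'V)\odot(W'W)=(V*W)'(V*W),$$

and define $M_2$ from $U,W$ and $M_3$ from $U,V$ in the same way. We use three parameters:

$$\Delta=\max_{p\ne j}\max\{|\langle u_p,u_j\rangle|,|\langle v_p,v_j\rangle|,|\langle w_p,w_j\rangle|\},$$

$$L=\max\{\|U\|,\|V\|,\|W\|\}^2\ge1,\qquad \delta=\max_i\|M_i-I\|.$$

## III. Main Theorem

We begin with the intuition. Recovery is certified by a trilinear form whose only maximizers are the true atoms, and the natural first guess is

$$Q_0=\sum_p u_p\otimes v_p\otimes w_p.$$

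If $|\langle x,u_p\rangle|\le\nu$ for all $p$, then $Q_0(x,y,z)\le\nu L$. This suggests the condition $\nu L<1$, where $\nu$ is a level that few correlations can exceed.

The first three assumptions below are those of [2]. In them, $c>0$ is fixed and $\tau,\kappa\ge1$ are fixed polylogarithmic functions of $n$.

**Assumption I.** $\Delta\le\tau/\sqrt n$.

**Assumption II.** $\sqrt L\le1+c\sqrt{r/n}$.

**Assumption III.** $\delta\le\kappa\sqrt r/n$.

**Assumption IV (order $k$).** Every submatrix formed by at most $k$ columns of $U$, of $V$ or of $W$ has spectral norm at most 2.

Assumption IV is a weak, one-sided form of the restricted isometry property [11]. By Gershgorin's theorem, Assumption I implies it with $k=\lceil\sqrt n/\tau\rceil$.

**Theorem 1.** *Fix $\varepsilon\in(0,1)$, suppose that Assumptions I–III hold, and let $n$ be sufficiently large. Then (2) recovers (1) in each of the following cases.*

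*(a) Assumption IV holds for some $k\le n/\tau^2$, and*
$$r\le \frac{c_0\,n\sqrt k}{c^2+\kappa},$$
*where $c_0>0$ is an absolute constant.*

*(b) With no further assumption,*
$$r\le(1-\varepsilon)\frac{n^{5/4}}{c^2\sqrt\tau}.$$

For $r\le n^{3/2}/\mathrm{polylog}(n)$, independent uniform factors satisfy Assumptions I–III with high probability [5], [3]. They also satisfy Assumption IV with $k$ of order $n/\log n$ [12, Ch. 9]. All four assumptions are invariant under sign changes of the factors. We therefore obtain the third-order nuclear norm statement of [9] for all $2^r$ sign patterns at once.

**Corollary 1.** *Let the factors be independent and uniform on the sphere, with $r\le n^{3/2}/\mathrm{polylog}(n)$. With high probability, (2) recovers $\sum_p\lambda_p(\pm u_p)\otimes v_p\otimes w_p$ simultaneously for all positive weights and all signs.*

Theorem 1 follows from a criterion in which $n$ does not appear. Call $\nu\ge\Delta$ *admissible* if

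$$\sum_{p}\big(|\langle x,u_p\rangle|-\nu\big)_+^2\le4\quad\text{for all }x\in\mathbb S^{n-1},\tag{3}$$

and the same holds for $V$ and $W$. Lemma 1 shows that $\sqrt\Delta$ is always admissible.

**Theorem 2.** *Let $\nu$ be admissible and put*
$$E=\sqrt\nu+\Delta L+\delta+\min\{\Delta L^{3/2},\ \nu\delta\sqrt r\}.$$
*If $\nu L+6000E<1$, then (2) recovers (1).*

The next theorem gives the converse.

**Theorem 3.** *For each of the following sets of parameters there is a decomposition (1), with all $\lambda_p=1$, that (2) does not recover. In (a) and (b), $q\ge4$ is any power of 4.*

*(a) $n=q^4$, $r=(q+1)n$, $\Delta=q^{-2}$, $L=q+1$ and $\delta=1/q$.*

*(b) $n=q^4/4$, $r=\sqrt2\,n^{5/4}+n$, $\Delta\le2/\sqrt n$, $L=r/n$ and $\delta=0$. Both the nuclear norm and the CP rank of $T$ are at most $r-n$.*

*(c) $n=2N$ and $r=N\ell$, where $N$ and $\ell$ are powers of 4, $N$ is large and $N^{1/3}\le\ell\le N^{1/2}$. Assumptions I–IV hold with $\tau,\kappa=O(\sqrt{\log n})$, $c=3$ and $k=\Theta(\ell^2/\log^4n)$. In particular, $r=O(n\sqrt k\log^2n)$.*

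In (a), the admissible level $\nu=1/q$ gives $\nu L\to1$ and $E\to0$. So the coefficient 1 of $\nu L$ in Theorem 2 cannot be lowered. Example (b) satisfies Assumptions I–III with $\tau=2$ and $c=1$, and it matches Theorem 1(b) asymptotically within a factor of 2. Example (c) matches Theorem 1(a) within a factor $O(\log^{5/2}n)$, for $k$ ranging from order $n^{2/3}/\log^4 n$ to order $n/\log^4n$.

The guarantees rest on the certificate criterion of [2].

**Proposition 1.** *Suppose that the atoms in (1) are linearly independent. Suppose also that some $Q$ equals 1 on these atoms and is less than 1 on every other atom. Then (2) recovers (1).*

*Proof.* Every feasible $\mu$ satisfies $\sum_p\lambda_p=\langle Q,T\rangle=\int Q\,d\mu\le\mu(\mathbb K)$. The measure given by (1) attains equality. Equality forces $\mu$ to be concentrated on the true atoms, and linear independence then determines their masses. ∎

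As in [2], we impose the stationarity conditions

$$Q(\cdot,v_p,w_p)=u_p,\quad Q(u_p,\cdot,w_p)=v_p,\quad Q(u_p,v_p,\cdot)=w_p\quad(1\le p\le r),\tag{4}$$

and look for $Q=Q_0+R$ with

$$R=\sum_p\big(\alpha_p\otimes v_p\otimes w_p+u_p\otimes\beta_p\otimes w_p+u_p\otimes v_p\otimes\gamma_p\big).\tag{5}$$

The proof has three steps:

1. Split each vector of correlations into a part of bounded energy and a flat part.
2. Solve (4) and show that $\|R\|=O(E)$. The key is a bound on the spectral norms of the coefficient matrices in terms of their Frobenius norms.
3. Show that every maximizer of $Q$ is either a true atom or nearly orthogonal to all the factors, and exclude the second case.

## IV. Proof of the Main Theorem

### A. Splitting the Correlations

Separating large correlations from small ones is a standard device; see, for example, [5]. For a vector $a$, let $h_a$ have entries $\operatorname{sign}(a_p)(|a_p|-\nu)_+$, and let $g_a=a-h_a$. Then $\|g_a\|_\infty\le\nu$, and (3) says that $\|h_a\|\le2$ for $a=U'x$.

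**Lemma 1.** *Every $\nu\ge\sqrt\Delta$ is admissible. Under Assumption IV, so is every $\nu\ge\max\{\Delta,2/\sqrt k\}$.*

*Proof.* Increasing $\nu$ preserves admissibility. Take $\nu=\sqrt\Delta$, $a=U'x$ with $\|x\|=1$, and $h=h_a$. Then

$$\|h\|^2+\sqrt\Delta\|h\|_1=\langle h,a\rangle\le\|Uh\|\le\big(\|h\|^2+\Delta\|h\|_1^2\big)^{1/2}\le\|h\|+\sqrt\Delta\|h\|_1.$$

Hence $\|h\|\le1$.

Under Assumption IV, any $k$ or fewer entries of $a$ have norm at most 2. So fewer than $k$ entries exceed $2/\sqrt k$ in absolute value, and these have norm at most 2. ∎

For the rest of the proof of Theorem 2, assume its hypothesis. In particular,

$$E\le1/48,\qquad \nu L\le1,\qquad \nu\sqrt L\le\sqrt\nu\le E.$$

For unit vectors $y,z$, put $b=V'y$, $d=W'z$ and $f=b\odot d$. Write $f=f_1+f_2$, where $f_1=h_b\odot h_d$ and $f_2=g_b\odot d+h_b\odot g_d$. Since $\|b\|,\|d\|\le\sqrt L$, we have

$$\|f\|_1\le L,\qquad \|f_1\|_1\le4,\qquad\|f_1\|\le2\|b\|_\infty,\qquad\|f_2\|\le3\nu\sqrt L.\tag{6}$$

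### B. Constructing the Certificate

**Lemma 2.** *There is an $R$ of the form (5) such that $Q_0+R$ satisfies (4) and $\|R\|\le636E$.*

*Proof.* Let $A,B,C$ be the matrices with columns $\alpha_p,\beta_p,\gamma_p$. Let $\mathcal X$ be the space of triples $X=(A,B,C)$ satisfying

$$\langle\alpha_p,u_p\rangle=\langle\beta_p,v_p\rangle=\langle\gamma_p,w_p\rangle=:t_p\quad\text{for all }p,$$

with the Frobenius inner product. Let $\Psi(X)$ be the triple of matrices with columns $R(\cdot,v_p,w_p)$, $R(u_p,\cdot,w_p)$ and $R(u_p,v_p,\cdot)$. Then $\Psi$ maps $\mathcal X$ into itself, because the three relevant inner products all equal $R(u_p,v_p,w_p)$. Conditions (4) read

$$\Psi(X)=\big(U(I-M_1),\,V(I-M_2),\,W(I-M_3)\big).\tag{7}$$

The right side also lies in $\mathcal X$, with common inner products $1-Q_0(u_p,v_p,w_p)$.

The first component of $\Psi(X)$ is $AM_1+N_B+N_C$, where

$$N_B=U(B*W)'(V*W),\qquad N_C=U(V*C)'(V*W).$$

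Column $p$ of $N_B$ is $t_pu_p+e_p^B$, where

$$e_p^B=\sum_{j\ne p}u_j\langle\beta_j,v_p\rangle\langle w_j,w_p\rangle,\qquad\|e_p^B\|\le\Delta\sqrt L\,\|B'v_p\|.\tag{8}$$

Every estimate for $N_B$ has a counterpart for $N_C$, and every estimate for the first component has counterparts for the other two.

*Existence and Frobenius norm.* By (8), the matrix $[e_p^B]$ has Frobenius norm at most $\Delta L\|B\|_F$. The terms $t_pu_p$ contribute nonnegatively to $\langle\Psi(X),X\rangle$. Therefore

$$\langle\Psi(X),X\rangle\ge(1-\delta-2\Delta L)\|X\|_F^2\ge\tfrac{23}{24}\|X\|_F^2.$$

So (7) has a unique solution in $\mathcal X$. Its right side has norm at most $\delta\sqrt{3r}$, and hence

$$\|X\|_F\le2\delta\sqrt r.\tag{9}$$

For this solution, let $m$ be the largest column norm of $A,B,C$, and let $\rho$ be their largest spectral norm.

*Column norms.* Let $o_p$ be column $p$ of $M_1-I$, so that $\|o_p\|\le\Delta\sqrt L$. Column $p$ of the first equation in (7) is

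$$\alpha_p+2t_pu_p=-Uo_p-Ao_p-e_p^B-e_p^C.$$

The left side has squared norm $\|\alpha_p\|^2+8t_p^2$. With (8), this gives

$$m\le\Delta L+3\Delta\sqrt L\,\rho.\tag{10}$$

*Spectral norms.* We use $\|V*W\|\le2$ and, for any $g\in\mathbb R^r$,

$$\|(B*W)g\|=\|B\operatorname{diag}(g)W'\|_F\le\sqrt L\,\min\{m\|g\|,\ \|g\|_\infty\|B\|_F\}.\tag{11}$$

The first alternative in (11) gives $\|N_B\|\le2Lm$.

For a second bound, take a unit vector $x$ and put $a=U'x$. Then

$$N_B'x=(V*W)'(B*W)(g_a+h_a).$$

By (11), the contribution of $g_a$ has norm at most $2\nu\sqrt L\|B\|_F$. Entry $p$ of the contribution of $h_a$ is

$$(h_a)_pt_p+\sum_{j\ne p}(h_a)_j\langle\beta_j,v_p\rangle\langle w_j,w_p\rangle.$$

The first terms form a vector of norm at most $2m$. By Cauchy–Schwarz, the sum has absolute value at most $2\Delta\|B'v_p\|$. The sums therefore form a vector of norm at most $2\Delta\sqrt L\|B\|_F$. Using $\Delta\le\nu$ and (9), we get

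$$\|N_B\|\le2m+8\nu\delta\sqrt{rL}.$$

Now $A=(U(I-M_1)-N_B-N_C)M_1^{-1}$ and $\|M_1^{-1}\|\le2$. Thus

$$\rho\le2\delta\sqrt L+8\min\{Lm,\ m+4\nu\delta\sqrt{rL}\}.\tag{12}$$

Suppose first that the minimum in the definition of $E$ is $\Delta L^{3/2}$. Substitute (10) into the first alternative of (12). Since $24\Delta L^{3/2}\le1/2$, we obtain $\rho\le4\delta\sqrt L+16\Delta L^2$.

Otherwise, substitute (10) into the second alternative. Since $24\Delta\sqrt L\le1/2$, we obtain $\rho\le4\delta\sqrt L+16\Delta L+64\nu\delta\sqrt{rL}$.

In both cases $\rho\le64E\sqrt L$, and (10) then gives $m\le5E$.

*Tensor norm.* At $(x,y,z)\in\mathbb K$, the first of the three sums in (5) equals $x'Af$. By (6),

$$|x'Af|\le m\|f_1\|_1+\rho\|f_2\|\le20E+192E\,\nu L\le212E.$$

The other two sums obey the same bound. ∎

### C. Locating the Maximizers

Let $Q=Q_0+R$ be given by Lemma 2, and set $\eta=637E<1/2$. For $y\perp v_p$ and $z\perp w_p$, the $p$th term of $Q_0(u_p,y,z)$ vanishes. Hence

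$$|Q(u_p,y,z)|\le(\Delta L+\|R\|)\|y\|\|z\|\le\eta\|y\|\|z\|,\tag{13}$$

and likewise in the other modes.

**Lemma 3.** *Suppose that $(x,y,z)$ maximizes $Q$ on $\mathbb K$ and that $x\otimes y\otimes z$ is not a true atom. Then $\|U'x\|_\infty,\|V'y\|_\infty,\|W'z\|_\infty\le2\eta$.*

*Proof.* By (4), $\|Q\|\ge1$. At a maximizer we have $Q(\cdot,y,z)=\|Q\|x$, and similarly in the other modes.

Fix $p$, and let $\xi_1=\langle x,u_p\rangle$, $\xi_2=\langle y,v_p\rangle$ and $\xi_3=\langle z,w_p\rangle$. By symmetry, assume that $t=|\xi_1|$ is the largest of the three absolute values. Decompose $y$ and $z$ along $v_p$ and $w_p$. The mixed terms of $Q(u_p,y,z)$ vanish by (4), so (13) gives

$$t\le|Q(u_p,y,z)|\le|\xi_2\xi_3|+\eta\sqrt{(1-\xi_2^2)(1-\xi_3^2)}\le\eta+(1-\eta)\frac{\xi_2^2+\xi_3^2}2.$$

If $t=1$, this forces $|\xi_2|=|\xi_3|=1$. Then $x\otimes y\otimes z=\pm u_p\otimes v_p\otimes w_p$, and the sign is positive because $Q(x,y,z)>0$. This case was excluded, so $t<1$.

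The inequality $t\le\eta+(1-\eta)t^2$ is equivalent to $(1-t)(\eta-(1-\eta)t)\ge0$. Thus $t\le\eta/(1-\eta)\le2\eta$. ∎

*Proof of Theorem 2.* Since $\delta<1$, the vectors $v_p\otimes w_p$ are linearly independent, and hence so are the true atoms. By (4), $Q$ equals 1 on them.

If $Q\ge1$ on some other atom, then $Q$ has a maximizer $(x,y,z)$ that is not a true atom. Put $a=U'x$. By (6) and Lemma 3,

$$Q_0(x,y,z)=\langle g_a,f\rangle+\langle h_a,f\rangle\le\nu L+2\|f\|\le\nu L+8\eta+6E.$$

Adding $\|R\|$ gives $\|Q\|\le\nu L+5738E<1$, a contradiction. Proposition 1 now applies. ∎

*Proof of Theorem 1.* (a) We may assume $k\ge\sqrt n/\tau$, since Assumption I supplies that order. Take $\nu=2/\sqrt k$. Then $\nu\ge2\Delta$, so $\nu$ is admissible. From $L\le2+2c^2r/n$ and Assumption III,

$$\nu L\le4c_0+o(1),\qquad\Delta L\le2c_0+o(1),\qquad\nu\delta\sqrt r\le\frac{2\kappa r}{n\sqrt k}\le2c_0.$$

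Also $\sqrt\nu+\delta=o(1)$. Hence $E\le4c_0+o(1)$, and Theorem 2 applies with $c_0=1/25000$.

(b) Take the admissible level $\nu=\sqrt\tau\,n^{-1/4}$. Assumption II gives $L\le(1-\varepsilon+o(1))n^{1/4}/\sqrt\tau$. So $\nu L\le1-\varepsilon+o(1)$ and $E\le n^{-1/8}\mathrm{polylog}(n)$, and Theorem 2 applies. ∎

## V. Counterexamples

Both constructions use the Fourier decomposition of a group tensor, whose role for the nuclear norm was studied by Derksen [13]. If $Y$ is a finite vector space over $\mathbb F_2$, then

$$\mathbf 1[x+y+z=0]=|Y|^{-1}\sum_\psi\psi(x)\psi(y)\psi(z),\tag{14}$$

where $\psi$ runs over the $\pm1$-valued characters of $Y$. The right side is $\sqrt{|Y|}$ times a sum of $|Y|$ atoms. Their factors form an orthonormal basis in each mode.

### A. Incoherent Factors

*Proof of Theorem 3(a) and (b).* We expand the indicator of the singular $2\times2$ matrices in two ways. The first uses planes. The second uses quadratic characters, as in the construction of mutually unbiased bases from Kerdock codes [14].

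Let $\mathbb M$ be the space of $2\times2$ matrices over $\mathbb F_q$. For each of the $q+1$ one-dimensional subspaces $\theta\subset\mathbb F_q^2$, let $H_\theta$ consist of the matrices with both rows in $\theta$. Each $H_\theta$ has $q^2$ elements, any two are complementary subspaces, and their union is $\{\det=0\}$. If $\chi$ is a nontrivial additive character of $\mathbb F_q$, it follows that

$$\sum_\theta\mathbf 1[x\in H_\theta]=\frac1q\sum_{\lambda\in\mathbb F_q}\chi(\lambda\det x)+q\,\mathbf 1[x=0].\tag{15}$$

Choose $\omega\in\mathbb F_4\subseteq\mathbb F_q$ with $\omega^2+\omega+1=0$, and consider the relation

$$x+\omega y+\omega^2z=0,\quad\text{equivalently}\quad z=y+\omega(x+y)=\omega x+\omega^2y.\tag{16}$$

Let $\beta$ be the polar form of the quadratic form $\det$. Under (16) we have $\det z=\omega^2\det x+\omega\det y+\beta(x,y)$, and therefore

$$\det(x+y)=\omega\det x+\omega^2\det y+\det z.\tag{17}$$

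*Index sets.* The three modes are indexed by cosets $X_1,X_2,X_3$ of an $\mathbb F_4$-subspace $X_0\subseteq\mathbb M$.

- In case (a), all four sets equal $\mathbb M$. Put $s=q^2$.
- In case (b), let $\pi(x)=\operatorname{Tr}_{\mathbb F_q/\mathbb F_4}(x_{11}+x_{22})$. Put $X_0=\ker\pi$, $X_i=\pi^{-1}(\omega^{i-1})$ for $i=1,2,3$, and $s=q^2/4$. The sets $X_1,X_2,X_3$ are pairwise disjoint.

The map $\pi$ is surjective on every $H_\theta$. So in both cases $|X_i|=n=q^2s$, and each coset of $H_\theta$ meets each $X_i$ in a coset of $H_\theta\cap X_0$, which has size $s$. Moreover, if $x\in X_1$ and $y\in X_2$, the element $z$ in (16) lies in $X_3$.

Let $\Lambda$ be the indicator tensor of (16) on $X_1\times X_2\times X_3$, and define

$$T(x,y,z)=s^{-1/2}\Lambda(x,y,z)\sum_\theta\mathbf 1[x+y\in H_\theta].$$

*The first decomposition.* Under (16), $x+y\in H_\theta$ holds exactly when $x,y,z$ lie in a single coset $P$ of $H_\theta$. For each such $P$, choose $y_i\in P\cap X_i$ satisfying (16). In case (a), choose $y_1=y_2=y_3$.

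By (14), the part of $T$ belonging to $(\theta,P)$ is a sum of $s$ atoms with unit weights. There is one atom for each character $\psi$ of $H_\theta\cap X_0$. Its $i$th factor is

$$x\mapsto s^{-1/2}\psi\big(\omega^{i-1}(x+y_i)\big)\quad\text{on }P\cap X_i,$$

and zero elsewhere. This gives $r=(q+1)n$ atoms in total.

For fixed $\theta$, the factors form an orthonormal basis in each mode, so $L=q+1$. Cosets belonging to different $\theta$ meet in exactly one point. Hence $\Delta\le1/s$, with equality in case (a).

In case (b), that point lies in at most one $X_i$. Any two distinct atoms are therefore orthogonal in at least two modes, which gives $\delta=0$. Such decompositions are called two-orthogonal in [15].

In case (a), the identity $1+\omega+\omega^2=0$ gives $u_p\odot v_p=s^{-1/2}w_p$. Since the intersections are single points, $M_3-I=(W'W-I)/s$. The other modes are similar, so $\delta=q/s=1/q$.

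*The second decomposition.* By (15) and (17),

$$T(x,y,z)=\frac{\Lambda(x,y,z)}{\sqrt n}\sum_{\lambda\in\mathbb F_q}\chi(\lambda\omega\det x)\chi(\lambda\omega^2\det y)\chi(\lambda\det z)+\frac q{\sqrt s}\mathbf 1[x=y=z].$$

By (14) with $Y=X_0$, the tensor $\Lambda/\sqrt n$ is a sum of $n$ atoms with unit weights. The character factors only change the signs of coordinates. So the first term is a sum of $qn=r-n$ atoms with unit weights.

In case (b), the last term vanishes, and both the nuclear norm and the rank are at most $r-n$. In case (a), it is a sum of $n$ coordinate atoms, none of which is a true atom. This gives a different feasible measure of mass $r$. Recovery fails in both cases. ∎

### B. Factors with a Restricted Isometry Bound

The next example plants a subgroup in a random partial Hadamard matrix, in the spirit of the Dirac comb [16]. We use the following consequence of the theorem of Rudelson and Vershynin [17], in the form given in [12, Thm. 12.31].

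**Fact.** *There is an absolute constant $c_1>0$ with the following property. Draw rows $\chi_1,\dots,\chi_m$ independently and uniformly from an $M\times M$ Hadamard matrix with entries $\pm1$. With probability at least $1-M^{-\log^3M}$, we have $\sum_i\langle\chi_i,z\rangle^2\le1.1\,m\|z\|^2$ for every $z$ with at most $c_1m/\log^4M$ nonzero entries.*

*Proof of Theorem 3(c).* Put $s=4N/\ell^2$ and $t=\ell/4$. Then

$$st=N/\ell,\qquad t\sqrt s=\sqrt N/2,\qquad s\le4\sqrt{N/\ell}.$$

Let $\Gamma=\Gamma_0\times H$, where $\Gamma_0$ and $H$ are $\mathbb F_2$-spaces of sizes $\ell^3/4$ and $s$. Thus $|\Gamma|=r$. We identify $H$ with $\{0\}\times H$.

Given multisets $S_1,S_2,S_3$ in $\Gamma$, let the $i$th factor matrix have entries $|S_i|^{-1/2}(-1)^{a\cdot p}$, for $a\in S_i$ and $p\in\Gamma$. Write $\widehat S(p)=\sum_{a\in S}(-1)^{a\cdot p}$, and let $(S\star S')(g)$ count the pairs in $S\times S'$ with sum $g$. Orthogonality of characters gives the following.

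- Columns $p$ and $j$ of the $i$th matrix have inner product $\widehat S_i(p+j)/|S_i|$.
- Its squared spectral norm is $r/|S_i|$ times the largest multiplicity in $S_i$.
- The eigenvalues of $M_1$ are $r(S_2\star S_3)(g)/(|S_2||S_3|)$ for $g\in\Gamma$, and similarly for $M_2$ and $M_3$.
- The entries of $T$ are $r(|S_1||S_2||S_3|)^{-1/2}\mathbf 1[a_1+a_2+a_3=0]$.

The dimension of $\Gamma_0$ is even. Write its elements as $(x_1,x_2)$ with halves of equal length, and put $\phi(x_1,x_2,h)=(-1)^{x_1\cdot x_2}$. Then

$$\Big|\sum_x\phi(x)(-1)^{x\cdot p}\Big|\le \frac r{\sqrt{|\Gamma_0|}}\le2\ell\sqrt N,\qquad\sum_x\phi(x)\phi(x+g)=r\,\mathbf 1[g\in H].\tag{18}$$

Form sets $P_1,P_2,P_3$ by including each $x\in\Gamma$ independently, with probabilities $1/\ell$, $(1+\phi(x))/\ell$ and $(1-\phi(x))/\ell$, respectively. Independently, draw $d_1,\dots,d_t$ uniformly from $\Gamma_0$, and let $D=\{d_1,\dots,d_t\}\times H$. Take the multiset unions

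$$S_1=P_1\sqcup H,\qquad S_2=P_2\sqcup D,\qquad S_3=P_3\sqcup D.$$

Each assertion below holds with probability $1-o(1)$. The $d_i$ are distinct, and no four disjoint pairs of them have the same sum, because $t^2/|\Gamma_0|+t^8/|\Gamma_0|^3=O(1/\ell)$.

*Assumptions I and II.* By (18), Bernstein's inequality and a union bound,

$$\widehat P_i(p)=N\mathbf 1[p=0]+O(\sqrt{N\log N})\quad\text{for all }p.$$

For $p\neq0$, Hoeffding's inequality gives $|\widehat D(p)|=O(s\sqrt{t\log N})=O(\sqrt{N\log N})$. Also $|\widehat H(p)|\le s$. Hence

$$|S_i|=N\big(1+O(\sqrt{\ell/N})\big),\qquad\Delta=O\big(\sqrt{\log N/N}\big).$$

Pad the matrices with zero rows to dimension $n=2N$. Multiplicities are at most 2, so $L\le(4+o(1))r/n$.

*Assumption III.* Condition on $D$. By (18), $(P_2\star P_3)(g)$ has mean $(N/\ell)\mathbf 1[g\notin H]$. The set $D$ fills the deficit on $H$: the count $(D\star D)(g)$ equals $N/\ell$ for $g\in H$ and is at most $6s$ otherwise.

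For $i=2,3$, the mean of $(P_1\star P_i)(g)$ is $N/\ell+O(\sqrt N/\ell)$, and $(H\star S_i)(g)\le2s$. For every $i$, the mean of $(P_i\star D)(g)$ is at most $s/2$. The counts $P_i\star P_j$, for $i\ne j$, and $P_i\star D$ are sums of independent Bernoulli variables. Bernstein's inequality therefore gives, uniformly in $g$ and for $i\ne j$,

$$(P_i\star D)(g)=O(s+\log N),\qquad(S_i\star S_j)(g)=\frac N\ell+O\Big(\sqrt{\frac{N\log N}\ell}\Big).\tag{19}$$

It follows that $\delta=O(\sqrt{\ell\log N/N})=O(\sqrt{r\log n}/n)$.

*Assumption IV.* Let $k=\lfloor c_2\ell^2/\log^4N\rfloor$, where $c_2$ is a small absolute constant. Let $z$ be a unit vector with at most $k$ nonzero entries, and put $\chi_a(p)=(-1)^{a\cdot p}$. We must show that $\sum_{a\in S_i}\langle\chi_a,z\rangle^2\le4|S_i|$.

Each $P_i$ can be coupled to lie in a Bernoulli subset of density $2/\ell$. Given its size, that subset is uniform, so with probability $1-o(1)$ it can be coupled to lie among $3N$ independent uniform draws. By the Fact, $P_i$ contributes at most $3.3N$. The set $H$ contributes at most $sk\le N/2$.

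By Parseval's identity on $H$, the set $D$ contributes

$$s\sum_{h\in H}\sum_{i=1}^t\langle\chi_{d_i},z(\cdot,h)\rangle^2.$$

Split each $z(\cdot,h)$ into $\lceil k/k_0\rceil$ disjointly supported pieces, each with at most $k_0=\lfloor c_1t/\log^4|\Gamma_0|\rfloor$ nonzero entries. The Fact and Cauchy–Schwarz bound this contribution by $1.1\,st\lceil k/k_0\rceil$, which is at most $N/2$ for small $c_2$. The total for each $S_i$ is at most $3.8N\le4|S_i|$.

*Failure of recovery.* Let $\Pi$ project the first mode onto the $s$ rows indexed by $H$, and put $Z=\sum_p\Pi u_p\otimes v_p\otimes w_p$. The nonzero entries of $Z$ correspond to the pairs in $S_2\times S_3$ whose sum lies in $H$.

No such pair comes from $P_2\times P_3$, because $\phi$ is constant on cosets of $H$. The pairs from $D\times D$ form $t$ copies of the tensor (14) with $Y=H$, each of nuclear norm at most $s^{3/2}$. By (19), there are $O(s(s+\log N))=o(s\sqrt N)$ other pairs. Thus

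$$\|Z\|_*\le(1+o(1))\frac r{N^{3/2}}\big(ts^{3/2}+o(s\sqrt N)\big)=\Big(\frac12+o(1)\Big)\frac{rs}N.$$

Now write $T=\frac12Z+\sum_p(u_p-\frac12\Pi u_p)\otimes v_p\otimes w_p$. Since $\|\Pi u_p\|^2=s/|S_1|$, we have $\|u_p-\frac12\Pi u_p\|\le1-3s/(8|S_1|)$. Therefore

$$\|T\|_*\le r-\Big(\frac18-o(1)\Big)\frac{rs}N<r.\qquad∎$$

## VI. Conclusions

Tensor nuclear norm minimization recovers a decomposition whenever $\nu L<1$, up to the error term in Theorem 2, and the constant 1 is optimal. Under the assumptions of [2], the worst-case rank exponent is exactly $5/4$. With an upper restricted isometry bound of order $k$, the guaranteed rank becomes $n\sqrt k/\mathrm{polylog}(n)$. This rate is optimal up to logarithms for $k\ge n^{2/3}$, and it reaches the exponent $3/2$. Two questions remain open: whether the rate $n\sqrt k$ is also optimal for $n^{1/2}\ll k\ll n^{2/3}$, and which constant is best in Theorem 1(b).

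## References

[1] T. G. Kolda and B. W. Bader, "Tensor decompositions and applications," *SIAM Review*, vol. 51, no. 3, pp. 455–500, 2009.

[2] Q. Li, A. Prater, L. Shen, and G. Tang, "Overcomplete tensor decomposition via convex optimization," in *Proc. IEEE CAMSAP*, 2015.

[3] Q. Li, A. Prater, L. Shen, and G. Tang, "A super-resolution framework for tensor decomposition," arXiv:1602.08614.

[4] C. J. Hillar and L.-H. Lim, "Most tensor problems are NP-hard," *Journal of the ACM*, vol. 60, no. 6, 2013.

[5] A. Anandkumar, R. Ge, and M. Janzamin, "Guaranteed non-orthogonal tensor decomposition via alternating rank-1 updates," arXiv:1402.5180.

[6] T. Ma, J. Shi, and D. Steurer, "Polynomial-time tensor decompositions with sum-of-squares," in *Proc. IEEE FOCS*, 2016.

[7] "Tensor decomposition beyond the spectral threshold," arXiv:2612.07768, 2026.

[8] G. Tang and P. Shah, "Guaranteed tensor decomposition: A moment approach," in *Proc. ICML*, pp. 1491–1500, 2015.

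[9] B. Kivva and A. Potechin, "Exact nuclear norm, completion and decomposition for random overcomplete tensors via degree-4 SOS," arXiv:2011.09416.

[10] S. Friedland and L.-H. Lim, "Nuclear norm of higher-order tensors," arXiv:1410.6072.

[11] E. J. Candès and T. Tao, "Decoding by linear programming," *IEEE Transactions on Information Theory*, vol. 51, no. 12, pp. 4203–4215, 2005.

[12] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

[13] H. Derksen, "On the nuclear norm and the singular value decomposition of tensors," arXiv:1308.3860.

[14] A. R. Calderbank, P. J. Cameron, W. M. Kantor, and J. J. Seidel, "$\mathbb Z_4$-Kerdock codes, orthogonal spreads, and extremal Euclidean line-sets," *Proc. London Math. Soc.*, vol. 75, pp. 436–480, 1997.

[15] Á. Ribot, E. Horobet, A. Seigal, and E. T. Turatti, "Decomposing tensors via rank-one approximations," arXiv:2411.15935.

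[16] D. L. Donoho and P. B. Stark, "Uncertainty principles and signal recovery," *SIAM Journal on Applied Mathematics*, vol. 49, no. 3, pp. 906–931, 1989.

[17] M. Rudelson and R. Vershynin, "On sparse reconstruction from Fourier and Gaussian measurements," *Communications on Pure and Applied Mathematics*, vol. 61, no. 8, pp. 1025–1045, 2008.
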